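# MINIMAX RATES AND EXACT CONSTANTS FOR THE ESTIMATES OF THE OPTIMAL TRANSFORMATIONS OF VARIABLES

Claude

*Autonomous unpublished manuscript*

> Burman showed that the optimal transformations of Breiman and Friedman can be estimated at the univariate nonparametric rate when they share a known degree of smoothness. We determine the minimax exponent for each transformation in terms of its own smoothness, the smoothness of the others, and the gap below the largest eigenvalue. When the univariate term dominates, we also find the exact asymptotic constant. A single estimate, with no tuning parameter, attains these bounds.

*Key words and phrases.* Adaptive estimation, eigenvalue gap, minimax risk, optimal transformations of variables, Pinsker constant.

## 1. Introduction

Breiman and Friedman (1985) replaced the power transformations of Box and Cox (1964) by arbitrary ones. Given $(Y,X_1,\dots,X_d)$, they minimized $E[h(Y)-\sum\phi_j(X_j)]^2$ over centered functions with $Eh^2(Y)=1$. The minimizers, called optimal transformations, solve an eigenvalue problem. The minimum is $1-\lambda$, where $\lambda$ is the largest eigenvalue.

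Burman (1991, Theorem 3.1) proved that if all the optimal transformations have Hölder smoothness $p$, then splines with about $n^{1/(2p+1)}$ knots estimate them with error $O_P(n^{-r})$, where $r=p/(2p+1)$. In that theorem $p$ must be known, and every transformation receives the rate of the roughest one. The constant is unspecified, as is its dependence on the gap $\Delta$ between $\lambda$ and the next eigenvalue.

Suppose now that the transformation of interest has smoothness $p$, while the others are only known to have smoothness $s\le\min(p,1/2)$. We show that its minimax squared error is of order

$$n^{-2r}+n^{o(1)}\rho_n,\qquad \rho_n=\min\Big\{1,\ \frac1{n\Delta^2}+\frac{n^{-2s}}{\Delta}\Big\}.\tag{1.1}$$

In particular, the gap does not multiply the nonparametric term. For $s=1/2$ it has no first-order effect until it shrinks to about $n^{-1/(4p+2)}$. When the first term dominates, we obtain the exact local minimax constant. For a uniformly distributed predictor, it is the constant of Pinsker (1980) for a univariate regression with error variance $1-\lambda$. Our estimate uses no knowledge of $p$, $s$ or $\Delta$, and no density is assumed to be smooth.

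We know of no earlier result of either kind for optimal transformations. The closest work concerns additive regression with an untransformed response. There Horowitz, Klemelä and Mammen (2006) and Efromovich (2013) obtained the exact constant for one component. Wahl (2014) obtained the univariate rate for nonsmooth design densities when $s>r$, which is the condition that (1.1) gives for a fixed gap. In that model the errors have mean zero given all the predictors. Here they have mean zero only given each predictor separately, and the response is itself an unknown eigenfunction. For finite-dimensional eigenvector problems, Koltchinskii, Löffler and Nickl (2020) treat bias removal by sample splitting, and Cheng, Wei and Chen (2021) treat small gaps. Other borrowed ideas are credited where they are used.

Section 2 contains the basic assumptions, and Section 3 the estimate and the main theorems. Section 4 reduces the upper bounds to two results, which are proved in Section 5. Section 6a constructs distributions with prescribed optimal transformations, and Section 6b proves the lower bounds.

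## 2. Some basic facts

Write $Z=(Z_0,\dots,Z_d)=(Y,X_1,\dots,X_d)\in[0,1]^{d+1}$ and $\phi_0=h$. We observe $n$ independent copies of $Z$. A *tuple* is a vector $v=(v_0,\dots,v_d)$ of functions in $L^2[0,1]$. Inside an expectation, $v_i$ stands for $v_i(Z_i)$ and $v_+$ for $v_1+\dots+v_d$. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to Lebesgue measure, with $\|v\|^2=\sum\|v_i\|^2$. Let $L>1$ and $0<\Delta\le1$.

**ASSUMPTION 1.** Each pair $(Z_i,Z_j)$, $i\ne j$, has a density $f_{ij}\le L$. Each $Z_i$ has a density $f_i\ge1/L$.

**ASSUMPTION 2.** $\operatorname{Var}v_+\ge L^{-1}\sum_{i\ge1}\operatorname{Var}v_i$ for every tuple $v$.

Let $P_Y$ and $P_{\mathbf X}$ be the projections in $L^2(P)$ onto the centered functions of $Y$ and the centered additive functions of $\mathbf X$. By these assumptions, $U=P_YP_{\mathbf X}$ is a compact nonnegative operator on the first space. Let $\lambda$ be its largest eigenvalue and put $\mu=1-\lambda$. A centered tuple $\phi$ is optimal exactly when $E\phi_0^2=1$, $U\phi_0=\lambda\phi_0$ and $\phi_+=P_{\mathbf X}\phi_0$ [Breiman and Friedman (1985), Section 5].

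**ASSUMPTION 3.** $\lambda\ge1/L$, and $U$ has no eigenvalue in $(\lambda-\Delta,\lambda)$.

The eigenvalue $\lambda$ may be multiple. For an optimal $\phi$, define

$$R_0=\phi_+/\lambda,\qquad R_j=\phi_0-\sum_{i\ne0,j}\phi_i\quad(j\ge1),\qquad \varepsilon_j=R_j-\phi_j.\tag{2.1}$$

The equations $U\phi_0=\lambda\phi_0$ and $\phi_+=P_{\mathbf X}\phi_0$ are equivalent to

$$E(\varepsilon_j\mid Z_j)=0,\qquad j=0,\dots,d.\tag{2.2}$$

We put $\sigma_j^2(x)=E(\varepsilon_j^2\mid Z_j=x)$.

**DEFINITION 2.1.** (a) $\Pi_{kq}$ is the projection in $L^2[0,1]$ onto the piecewise polynomials of degree at most $q$ on $k$ equal cells, and $H_k=\Pi_{k0}$.

(b) $\mathcal H$ is the space of tuples with $\int v_i=0$ for all $i$, and $\mathcal H_k=H_k\mathcal H$.

(c) $\mathcal E(u,v)=\operatorname{Cov}(u_0-u_+,v_0-v_+)$ and $\mathcal V(u,v)=\operatorname{Cov}(u_0,v_0)$. The operator $M_a$ on $\mathcal H$ is defined by $\langle u,M_av\rangle=\mathcal E(u,v)-a\mathcal V(u,v)$, and $M=M_\mu$.

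## 3. Adaptive estimates of the optimal transformations and their risk

Fix $j\in\{0,\dots,d\}$, $p>0$ and $0<s\le\min(p,1/2)$. Put $r=p/(2p+1)$, $q=\lceil p\rceil$ and $k_n=n^{1/(2p+1)}$.

**ASSUMPTION 4.** Every optimal $\phi$ satisfies $\|\phi_i-H_k\phi_i\|\le Lk^{-s}$ for all $i$ and $k$.

Let $\mathcal P(\Delta)$ be the class of distributions satisfying Assumptions 1–4. Let $\mathcal P_j(\Delta)$ be the subclass in which every optimal $\phi$ also satisfies $\|\phi_j-\Pi_{kq}\phi_j\|\le Lk^{-p}$ for all $k$. For a positive continuous weight $\omega$ on $[0,1]$, define

$$\mathcal R_\omega(\hat\phi_j,P)=E\inf\Big\{\int\omega\,(\hat\phi_j-\phi_j)^2:\ \phi\text{ optimal}\Big\}.$$

To construct the estimate, put

$$\ell=\lceil\log n\rceil,\qquad N=\lfloor n/\ell^5\rfloor,\qquad K=\lceil Ne^{-\sqrt\ell}\rceil,\qquad T=\ell^4.$$

A *batch* consists of $N$ pairs $(Z,Z')$ of observations not used before. It estimates $\operatorname{Cov}(a,b)$ without bias by the average of $\frac12[a(Z)-a(Z')][b(Z)-b(Z')]$. This gives forms $\hat{\mathcal E},\hat{\mathcal V}$ and operators $\hat M_a$ on $\mathcal H_k$. Whenever a step below is undefined, its output is zero.

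*Step 1.* From the first batch, with $k=\lceil\sqrt N\rceil$, compute
$$\hat\mu=\inf\{\hat{\mathcal E}(v,v):v\in\mathcal H_k,\ \hat{\mathcal V}(v,v)=1\}.$$

*Step 2.* From the same batch, find orthonormal eigenvectors of $\hat M_{\hat\mu}$ on $\mathcal H_K$ for all eigenvalues not exceeding $1/\ell$. Truncate their components at $\pm\ell$ and subtract the Lebesgue means. Let $V$ be the span of the results and $P_V$ the projection onto it.

*Step 3.* For $b\in V$ put $v^0=0$ and
$$v^t=v^{t-1}+\ell^{-1}\{b-(\hat M^{(t)}_{\hat\mu}+P_V)v^{t-1}\},\qquad t=1,\dots,T,$$
in $\mathcal H_K$, with a new batch for each $t$. This defines a random linear map $\hat Gb=v^T$. Construct three copies $\hat G_1,\hat G_2,\hat G_3$ from separate batches.

*Step 4.* With a new batch, let $\hat b$ minimize $\hat{\mathcal E}(\hat G_1b,\hat G_2b)$ over $b\in V$, subject to $\hat{\mathcal V}(\hat G_1b,\hat G_2b)=1$ and $\|b\|\le\ell$. The *pilot* $\hat\psi$ is $\hat G_3\hat b$, with each component centered at its mean over one more batch.

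*Step 5.* Define $\hat R_j$ by (2.1), with $\hat\psi$ and $1-\hat\mu$ in place of $\phi$ and $\lambda$. Average $\hat R_j$ within each of the $K$ cells of $Z_j$. Do this once with a new batch, obtaining a step function $\tilde g'$, and once with all the remaining $n-O(n/\ell)$ observations, obtaining $\tilde g$.

*Step 6.* Fix $\chi\in C_c^\infty(-1,1)$ with $\sum_{a\in\mathbb Z}\chi^2(x-a)=1$, and put $\chi_a(x)=\chi(\ell x-a)$, $a=0,\dots,\ell$. Let $W_{kb}$ multiply the $l$th Fourier coefficient by $1$ if $|l|\le\sqrt k$, and by $(1-|l/k|^b)_+$ otherwise. The *candidates* at $a$ are the maps

- $g\mapsto\chi_a\Pi_{km}g$, where $k\le n$ is a power of $2$ and $m\le\ell$;
- $g\mapsto W_{kb}(\chi_ag)$, where $\log k$ and $b$ belong to $\{1/\ell,2/\ell,\dots,\ell\}$.

Apply each candidate to $\tilde g$, and let $\hat g_a$ be the result closest to $\chi_a\tilde g'$ in $L^2$. The estimate $\hat\phi_j$ is $\sum_a\chi_a\hat g_a$, truncated at $\pm\ell$.

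From now on $n$ is large. The letters $c$ and $C$ denote positive constants that depend only on fixed quantities such as $d,L,p,s$, and never on $n$ or $\Delta$.

**THEOREM 3.1.** *Let $\eta>0$, and let $\rho_n$ be as in* (1.1).

(a) *For all large $n$ and all $0<\Delta\le1$,*
$$\sup_{P\in\mathcal P_j(\Delta)}\mathcal R_1(\hat\phi_j,P)\le Cn^{-2r}+n^{\eta}\rho_n.$$

(b) *There are $L_0$ and $\Delta_0>0$ such that, if $L\ge L_0$, then for all large $n$ and all $0<\Delta\le\Delta_0$,*
$$\inf_{\check\phi}\sup_{P\in\mathcal P_j(\Delta)}\mathcal R_1(\check\phi,P)\ge cn^{-2r}+n^{-\eta}\rho_n,$$
*where the infimum is over all estimates.*

For the exact constant we use Sobolev balls. Let $D^p$ multiply the $l$th Fourier coefficient by $|2\pi l|^p$. Let $|g|_p$ be the minimum of $\|D^p(g-y)\|$ over polynomials $y$ of degree at most $q$. For integer $p$ we have $|g|_p\le\|g^{(p)}\|$, so no periodicity is imposed. Put

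$$\Gamma(Q,\tau)=\{(2p+1)Q\}^{1/(2p+1)}\Big\{\frac{p\,\tau}{\pi(p+1)}\Big\}^{2p/(2p+1)}.$$

**THEOREM 3.2.** *Let $Q>0$.*

(a) *Let $P_n\in\mathcal P(\Delta_n)$ have simple largest eigenvalues, and let $\rho_n\le n^{-2r-\eta}$ for some $\eta>0$ and all large $n$. Suppose that $f_j\to f$ and $\sigma_j^2\to\sigma^2$ in $L^1$ along this sequence. Suppose also that, for one choice of sign, $|\phi_j-g|_p^2\le Q$, where $g$ is fixed and $|g|_p<\infty$. Then*
$$\limsup n^{2r}\mathcal R_\omega(\hat\phi_j,P_n)\le\Gamma(Q,\tau),\qquad \tau=\int\omega^{1+1/(2p)}\,\sigma^2/f.$$

(b) *Let $P^0$ have a joint density bounded away from $0$ and $\infty$ and a simple positive largest eigenvalue. Suppose that it satisfies Assumption* 4 *for some $s>r$, that $\phi_j^0\neq0$ and that $|\phi_j^0|_p<\infty$. For any estimates $\check\phi_n$ there is a sequence $P_n$ as in* (a)*, with $g=\phi_j^0$, with fixed $L$ and $\Delta$, and with densities converging uniformly to that of $P^0$, such that*
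$$\liminf n^{2r}\mathcal R_\omega(\check\phi_n,P_n)\ge\Gamma(Q,\tau).$$

A distribution satisfying Burman's assumptions belongs to every $\mathcal P_j(\Delta)$, with $s=\min(p,1/2)>r$ and some $L$ and $\Delta$. (Assumption 2 then follows from Proposition 5.2 of Breiman and Friedman.) Theorem 3.1(a) therefore gives his rate without knowledge of $p$. It also gives each transformation its own rate, however fast, as soon as all of them have smoothness $1/2$.

Burman measures error with the weight $\omega=f$. For continuous $f$ this gives $\tau=\int\sigma^2f^{1/(2p)}$. If $Z_j$ is uniform, then $\tau=1-\lambda$ for $j\ge1$ and $\tau=(1-\lambda)/\lambda$ for $j=0$. The constant then involves neither $d$, nor the gap, nor the dependence among the predictors, except through $\lambda$.

**REMARKS.** (a) The second term of (1.1) is determined only up to a factor $n^{o(1)}$. The case $\lambda=0$ is not treated. The sample splitting is designed for the proofs, and we make no claim about moderate sample sizes.

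(b) Step 1 is essentially Burman's estimate with step functions. Step 3 estimates a matrix polynomial without bias from independent observations, an idea used by Kong and Valiant (2018). Gao et al. (2019) use fresh-sample iterations for canonical correlations. Step 4 is a Rayleigh–Ritz step.

(c) Step 6 follows the univariate theory of sharp adaptation; see Efromovich and Pinsker (1996) and, for grids of modified Pinsker filters, Galtchouk and Pergamenshchikov (2010).

## 4. Two key results

Put
$$\delta_n=\frac1{n\Delta^2}+\frac{K^{-2s}}\Delta.$$
The first result says that, although the pilot converges slowly in norm, every fixed linear functional of it is accurate.

**THEOREM 4.1.** *Let $P\in\mathcal P(\Delta)$. There is an event $\Omega$ of probability $1-O(n^{-2})$, determined by the first batch, on which $|\hat\mu-\mu|\le C\ell N^{-s}$. There is also an optimal $\phi$, determined by Steps* 1–4*, such that on $\Omega$, conditionally on the first batch,*
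$$E\langle u,\hat\psi-\phi\rangle^2\le\ell^C\delta_n\|u\|^2,\qquad E\|\hat\psi-\phi\|^2\le\ell^C(\delta_n+K/n)\tag{4.1}$$
*for every nonrandom tuple $u$.*

**THEOREM 4.2.** *Let $P\in\mathcal P(\Delta)$ and $\delta_n\le e^{-\sqrt\ell}$. Let $\omega_a$ be the maximum of $\omega$ on the support of $\chi_a$. There is a nonrandom function $\gamma_n\le C$ such that, for any nonrandom candidates $T_a$ with kernels $T_a(x,x')$,*
$$\mathcal R_\omega(\hat\phi_j,P)^{1/2}\le\Big\{\sup_{\phi\text{ optimal}}\sum_a\omega_a\|T_a\phi_j-\chi_a\phi_j\|^2+\frac1n\sum_a\omega_a\iint T_a(x,x')^2\gamma_n(x')\,dx\,dx'\Big\}^{1/2}+\ell^C\delta_n^{1/2}.$$
*Under the conditions of Theorem* 3.2(a)*, $\gamma_n\to\gamma=\sigma^2/f$ in $L^1$.*

We call the two sums the bias and the variance. Note that $\min(1,\delta_n)\le n^{o(1)}\rho_n$.

**PROOF OF THEOREM 3.1(a).** If $\delta_n>e^{-\sqrt\ell}$, the trivial bound $C\ell^2$ on the loss suffices. Otherwise take $T_a=\chi_a\Pi_{kq}$ with $k\asymp k_n$. Since $\sum\chi_a^2=1$, the bias is at most $L^2k^{-2p}$ and the variance is at most $Ck/n$. □

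**PROOF OF THEOREM 3.2(a).** The remainder in Theorem 4.2 is $o(n^{-r})$. We shall use
$$\|y-\Pi_{kq}y\|\le Ck^{-p}|y|_p.\tag{4.2}$$
To see this, remove the polynomial from $y$ and split the rest at frequency $k$. The upper part has norm at most $k^{-p}|y|_p$. The lower part has a $q$th derivative of norm at most $Ck^{q-p}|y|_p$, so Taylor's formula applies on each cell.

For $a=0$ and $a=\ell$, take $T_a=\chi_a\Pi_{kq}$ with $k\asymp k_n\sqrt\ell$. These two indices contribute $O(k^{-2p}+k/(n\ell))=o(n^{-2r})$.

Fix $\kappa>0$. For $0<a<\ell$ take $T_a=W_{k(a),b}\,\chi_a$, where $p\le b\le p+1/\ell$ and $k(a)=(1+O(1/\ell))\kappa\omega_a^{1/(2p)}k_n$. The squared multipliers of this filter sum to $(2+o(1))c_pk(a)$, where
$$c_p=\int_0^1(1-u^p)^2du=\frac{2p^2}{(p+1)(2p+1)}.$$
Since $\sum\omega_a^{1+1/(2p)}\chi_a^2\to\omega^{1+1/(2p)}$ uniformly, the variance is at most $(2\kappa c_p\tau+o(1))n^{-2r}$.

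For the bias, let $\nu=k_n^{1/4}$. Write each of $g$ and $\phi_j-g$ as a polynomial plus a Fourier series, as in the definition of $|\cdot|_p$. Let $y$ collect the terms of both series with frequency above $\nu$. Because $g$ is fixed, $\|D^py\|\le\sqrt Q+o(1)$.

The function $\chi_a(\phi_j-y)$ is smooth and periodic, and its $m$th derivative has norm $O(\nu^m)$. The filter preserves frequencies up to $\sqrt{k(a)}$. Its error on this function is therefore $O(k_n^{-m/4})$ for every $m$, which is negligible.

Its error on $\chi_ay$ is at most $(2\pi k(a))^{-p}\|D^p(\chi_ay)\|$. For integers $m$ and $|l|>\nu$, we have $\big||1+m/l|^p-1\big|\le C|m|^{p+1}/\nu$. Expanding $\chi_a$ in its Fourier series gives
$$\|D^p(\chi_ay)-\chi_aD^py\|\le C\ell^{p+1}\nu^{-1}\|D^py\|.$$
Hence $\sum_{0<a<\ell}\|D^p(\chi_ay)\|^2\le Q+o(1)$, and
$$\limsup n^{2r}\mathcal R_\omega(\hat\phi_j,P_n)\le(2\pi\kappa)^{-2p}Q+2\kappa c_p\tau.$$
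If $\tau=0$, let $\kappa\to\infty$. Otherwise the right side is minimized when
$$\kappa^{2p+1}=\frac{(p+1)(2p+1)Q}{2p(2\pi)^{2p}\tau},\tag{4.3}$$
and its minimum is $2\kappa\tau p/(p+1)=\Gamma(Q,\tau)$. □

## 5. Proofs of Theorems 4.1 and 4.2

Three lemmas come first. Assumptions 1 and 2 give
$$c\|v\|^2\le\mathcal E(v,v)+\mathcal V(v,v)\le C\|v\|^2,\qquad v\in\mathcal H.\tag{5.1}$$
Let $\mathcal N$ be the kernel of $M$, and let $\mathcal N_1=\{w\in\mathcal N:\mathcal V(w,w)=1\}$. Put $A_k=H_kMH_k$ on $\mathcal H_k$, and $c_0=1/(2L^2)$.

**LEMMA 5.1.** (a) *$M$ is nonnegative. Up to additive constants, $\mathcal N_1$ is the set of optimal transformations. Moreover,*
$$\operatorname{dist}(v,\mathcal N)^2\le C\Delta^{-1}\langle v,Mv\rangle.$$

(b) *The span $S_k$ of the eigenvectors of $A_k$ with eigenvalues at most $c_0$ has dimension at most $C$. On $S_k$ and on $\mathcal N$ we have $\|v\|_\infty\le C\|v\|$.*

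**PROOF.** (a) With $y=v_0-Ev_0$,
$$\langle v,Mv\rangle=\operatorname{Var}(v_+-P_{\mathbf X}y)+E[y\,(\lambda-U)y].$$
This gives the first two statements. If $y^*$ is the projection of $y$ onto the eigenspace of $\lambda$, the last term is at least $\Delta\operatorname{Var}(y-y^*)$. Hence both $\operatorname{Var}(v_0-y^*)$ and $\operatorname{Var}(v_+-P_{\mathbf X}y^*)$ are at most $C\Delta^{-1}\langle v,Mv\rangle$. Now use (5.1).

(b) By Assumption 1, $Mv=mv+Jv$. Here $m=(\lambda f_0,f_1,\dots,f_d)$ acts by multiplication, $2c_0\le m_i\le L$, and $J$ is an integral operator with kernel bounded by $C$. Averaging over cells gives the same form for $A_k$.

A unit eigenvector with eigenvalue $a\le c_0$ satisfies $(m-a)v=-Jv$. Thus $\|v\|_\infty\le C$ and $\|Jv\|\ge c_0$. Since $J$ has bounded Hilbert–Schmidt norm, there are at most $C$ such orthonormal vectors. □

**LEMMA 5.2.** *On an event $\Omega$ of probability $1-O(n^{-2})$, determined by the first batch, the following hold.*

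(a) $|\hat\mu-\mu|\le C\ell N^{-s}$.

(b) *$\dim V\le C$, and $\|b\|_\infty\le C\ell\|b\|$ for $b\in V$.*

(c) *The operator $B=H_KM_{\hat\mu}H_K+P_V$ on $\mathcal H_K$ has its spectrum in $[1/(2\ell),C]$.*

**PROOF.** We use the matrix Bernstein inequality [Tropp (2012), Theorem 1.4]. If $\Xi_i$ are independent centered symmetric $D\times D$ matrices with $\|\Xi_i\|\le R$ and $\|\sum E\Xi_i^2\|\le\varsigma^2$, then
$$P\Big(\Big\|\sum\Xi_i\Big\|\ge x\Big)\le2D\exp\{-x^2/(2\varsigma^2+2Rx/3)\}.$$
Consider a fixed subspace of dimension $O(n)$ on which $\|v\|_\infty^2\le h\|v\|^2$, where $h\le N/\ell$. On it, $\hat{\mathcal E}$ and $\hat{\mathcal V}$ are averages of independent nonnegative matrices with norms at most $Ch$ and bounded means. They therefore differ from $\mathcal E$ and $\mathcal V$ by at most $C(h\ell/N)^{1/2}$ in norm, with probability $1-O(n^{-2})$. Let $\Omega$ be the event that this holds for $S_k$, $\mathcal H_k$ and $\mathcal H_K$, where $k=\lceil\sqrt N\rceil$ and $h=C,k,K$, respectively.

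(a) For $v\in\mathcal H_k$, let $v''$ be its component orthogonal to $S_k$. Then $c_0\|v''\|^2\le\langle v,Mv\rangle$, and so
$$\begin{aligned}|\langle v,(\hat M_\mu-M)v\rangle|&\le C(\ell/N)^{1/2}\|v\|^2+C(k\ell/N)^{1/2}\|v\|\,\|v''\|\\&\le\tfrac12\langle v,Mv\rangle+C\ell N^{-1/2}\|v\|^2.\end{aligned}$$
Now $\hat\mu-\mu$ is the minimum of $\langle v,\hat M_\mu v\rangle$ subject to $\hat{\mathcal V}(v,v)=1$. The minimizer has bounded norm, by (5.1) and $\hat\mu\le1$. Hence $\hat\mu-\mu\ge-C\ell N^{-1/2}$.

For the upper bound, take $v$ proportional to $H_kw$ with $w\in\mathcal N_1$. Since $Mw=0$, we have $\langle H_kw,MH_kw\rangle\le C\|H_kw-w\|^2\le CN^{-s}$.

(b), (c) On $\mathcal H_K$,
$$\|\hat M_{\hat\mu}-A_K\|\le\alpha_n:=C(K\ell/N)^{1/2}+C\ell N^{-s},$$
and $\alpha_n$ is eventually smaller than any power of $1/\ell$. By the min–max principle, Step 2 selects at most $\dim S_K$ eigenvectors.

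A selected eigenvector $u$, with eigenvalue $a\le1/\ell$, satisfies $\|(A_K-a)u\|\le\alpha_n$. It is thus within $C\alpha_n$ of its projection onto $S_K$. Truncation and centering are contractions, and they fix this projection by Lemma 5.1(b). So they move $u$ by at most $C\alpha_n$. The resulting vectors are nearly orthonormal and bounded by $2\ell$, which proves (b).

It also follows that $\|P_V-\hat P\|\le C\alpha_n$, where $\hat P$ projects onto the selected eigenvectors. Since $\hat M_{\hat\mu}\ge-\alpha_n$, we have $\hat M_{\hat\mu}+\hat P\ge1/\ell$. This gives (c). □

For the rest of this section we condition on a first batch in $\Omega$. Put $F=I-B/\ell$ and $G=B^{-1}(I-F^T)$.

**LEMMA 5.3.** (a) *$c\|b\|\le\|Gb\|\le2\ell\|b\|$ for $b\in V$. For every $w\in\mathcal N_1$ there is $b_w\in V$ with $\|b_w\|\le C$ and $\|Gb_w-w\|\le\beta_n:=C\ell^2K^{-s}$.*

(b) *Let $b\in V$ with $\|b\|\le1$. For every nonrandom tuple $u$,*
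$$\sup_{i,x}E(\hat Gb)_i(x)^2\le\ell^C,\qquad E\langle u,\hat Gb-Gb\rangle^2\le\frac{\ell^C\|u\|^2}n,\qquad E\|\hat Gb-Gb\|^2\le\frac{\ell^CK}n.$$

**PROOF.** (a) By Lemma 5.2(c), $0\le F\le I$ and $\|F^T\|\le e^{-\ell^2/2}$. This gives the first claim. Take $b_w=P_VH_Kw$. Then
$$BH_Kw-b_w=H_KM(H_Kw-w)+H_K(M_{\hat\mu}-M)H_Kw,$$
which has norm at most $C\ell K^{-s}$. Apply $B^{-1}$.

(b) Let $\bar v^t=B^{-1}(I-F^t)b$. Then $\bar v^t=F\bar v^{t-1}+b/\ell$ and $\|\bar v^t\|\le2\ell$. The operator $B$ is multiplication by a function with values in $[c_0,C]$, plus an integral operator with kernel bounded by $C\ell^2$. Therefore $\|\bar v^t\|_\infty\le\|\bar v^{t-1}\|_\infty+C\ell^2$, and $\|\bar v^t\|_\infty\le\ell^C$ for $t\le T$.

With $\Xi_t=\hat M_{\hat\mu}^{(t)}-H_KM_{\hat\mu}H_K$,
$$v^t-\bar v^t=-\ell^{-1}\sum_{t'\le t}F^{t-t'}\Xi_{t'}v^{t'-1},$$
and the terms are martingale differences. Let $\Lambda=\max_{t\le T}\sup_{i,x}Ev_i^t(x)^2$, which is finite. Since $v^{t-1}$ is independent of batch $t$, for each observation $Z$ in that batch we have
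$$E[u_i(Z_i)^2v_l^{t-1}(Z_l)^2]\le L\Lambda\|u_i\|^2.$$
This holds also for $i=l$, and also when the two factors are evaluated at different members of a pair. Hence $E\langle u,\Xi_tv^{t-1}\rangle^2\le C\Lambda\|u\|^2/N$, and
$$E\langle u,v^t-\bar v^t\rangle^2\le C\ell^2\Lambda\|u\|^2/N.\tag{5.2}$$

Let $u$ be $K$ times the indicator of one cell in one component. Then (5.2) gives $\Lambda\le\ell^C+C\ell^2(K/N)\Lambda$. Since $\ell^2K/N\to0$, we get $\Lambda\le\ell^C$. The second claim now follows from (5.2), and the third by summing over an orthonormal basis of $\mathcal H_K$. □

**PROOF OF THEOREM 4.1.** Let $\zeta$ be the supremum, over unit vectors $b\in V$, of
$$|\hat{\mathcal E}(\hat G_1b,\hat G_2b)-\mathcal E(Gb,Gb)|+|\hat{\mathcal V}(\hat G_1b,\hat G_2b)-\mathcal V(Gb,Gb)|.$$
We claim that
$$E\zeta^2\le\ell^C/n.\tag{5.3}$$
Since $\dim V\le C$, it suffices to treat fixed unit vectors $b,b'$. The error for $\mathcal E$ is
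$$(\hat{\mathcal E}-\mathcal E)(\hat G_1b,\hat G_2b')+\mathcal E(\hat G_1b-Gb,\hat G_2b')+\mathcal E(Gb,\hat G_2b'-Gb').$$
Here $\hat G_1$, $\hat G_2$ and the batch are independent. The first bound of Lemma 5.3(b) shows that the first term has second moment at most $\ell^C/N$. The second bound does the same for the other two terms. The form $\mathcal V$ is treated identically.

Put $v=G\hat b$. Let $w$ be a nearest point to $v$ in $\mathcal N_1$, and let $D=\|v-w\|$. We show that
$$D^2\le\ell^C(\beta_n^2/\Delta+\zeta^2/\Delta^2).\tag{5.4}$$
If $\zeta>1/\ell$ this is trivial, because $D\le C\ell^2$.

Otherwise $\hat{\mathcal V}(\hat G_1b_w,\hat G_2b_w)=1+O(\beta_n+\zeta)$. So a multiple $b'$ of $b_w$ is feasible in Step 4 and satisfies $\|Gb'-w\|\le C(\beta_n+\zeta)$. On the feasible set, $\hat b$ minimizes the quadratic form $(\hat{\mathcal E}-\mu\hat{\mathcal V})(\hat G_1b,\hat G_2b)$. This form differs from $\langle Gb,MGb\rangle$ by one of norm at most $\zeta$. Therefore
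$$\begin{aligned}\langle v,Mv\rangle&\le\langle Gb',MGb'\rangle+\zeta\|\hat b-b'\|\,\|\hat b+b'\|\\&\le C(\beta_n+\zeta)^2+C\ell\zeta(D+\beta_n+\zeta).\end{aligned}$$
Also $|\mathcal V(v,v)-1|\le\ell^2\zeta$. Project $v$ onto $\mathcal N$ and normalize the projection. Lemma 5.1(a) and (5.1) then give
$$D^2\le C\Delta^{-1}\langle v,Mv\rangle+C\ell^4\zeta^2.$$
The last two displays imply (5.4). With (5.3), we get $ED^2\le\ell^C\delta_n$.

Let $\phi_i=w_i-\langle f_i,w_i\rangle$. Since $\hat b$ is independent of $\hat G_3$, Lemma 5.3(b) shows that
$$\hat G_3\hat b-w=(\hat G_3\hat b-G\hat b)+(v-w)$$
satisfies the bounds (4.1). The $i$th component of $\hat\psi-\phi$ differs from that of this tuple by a constant. Up to sign, that constant is $\langle f_i,(\hat G_3\hat b-w)_i\rangle$ plus the error of a batch mean, so its second moment is at most $\ell^C\delta_n$. This proves (4.1). □

**PROOF OF THEOREM 4.2.** In both samples of Step 5, each cell has expected count at least $ce^{\sqrt\ell}$. By Chernoff's bound, all counts are at least $1-1/\ell$ times their means, with probability $1-O(n^{-2})$. We condition on any allocation of the observations to cells with this property. The allocation is independent of the pilot, and the excluded events add only $O(\ell^2n^{-2})$ to the risk.

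We have $\hat R_j-R_j=\sum_{i\ne j}y_i(Z_i)$, where by Theorem 4.1 the tuple $y$ satisfies the bounds (4.1). Given the pilot,
$$E(\hat R_j\mid Z_j=x)-\phi_j(x)=\sum_{i\ne j}\langle y_i,f_{ij}(\cdot,x)/f_j(x)\rangle.$$
For each $x$ this is a nonrandom linear functional of $y$ with bounded norm. Let $\bar g$ equal $E(\hat R_j\mid Z_j\in I)$ on each cell $I$, again given the pilot. Using Assumption 4, we obtain
$$E\|\bar g-\phi_j\|^2\le\ell^C\delta_n.\tag{5.5}$$

Write $\tilde g=\bar g+\xi$ and $\tilde g'=\bar g+\xi'$. Given the pilot, the cell values of $\xi$ and $\xi'$ are independent and centered. By Assumption 1, the standard deviations of $\hat R_j$ and $R_j$ on any cell differ by at most $C\|y\|$. Moreover $E\|y\|^2\le\ell^{-2}$. The Cauchy–Schwarz inequality on each cell now gives
$$E\langle\xi,u\rangle^2\le\frac1n\int\gamma_nu^2,\qquad \gamma_n=\sup_\phi\frac{\operatorname{Var}(R_j\mid Z_j\in I)}{H_Kf_j}+\frac C\ell\quad\text{on }I.\tag{5.6}$$
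The function $\gamma_n$ is bounded by Lemma 5.1(b). The conditional variance in (5.6) equals $H_K(\sigma_j^2f_j)/H_Kf_j$ plus a nonnegative function with integral $O(K^{-2s})$. This proves the convergence statement.

Let $\zeta_a$ be the largest value of $|\langle\chi_a\xi',u\rangle|$ over the normalized nonzero differences $u$ of two candidates applied to $\tilde g$. There are at most $\ell^C$ such $u$, and given the pilot they are independent of $\xi'$. The computation leading to (5.6) gives $E\zeta_a^2\le\ell^C/n$. By the definition of $\hat g_a$,
$$\|\hat g_a-\chi_a\bar g\|^2-\|T_a\tilde g-\chi_a\bar g\|^2\le2\zeta_a\|\hat g_a-T_a\tilde g\|,$$
and hence $\|\hat g_a-\chi_a\bar g\|\le\|T_a\tilde g-\chi_a\bar g\|+2\zeta_a$. All candidates are contractions, so
$$\|\hat g_a-\chi_a\phi_j\|\le\|T_a\phi_j-\chi_a\phi_j+T_a\xi\|+2\zeta_a+3\|\bar g-\phi_j\|.$$

Truncation at $\pm\ell$ does not increase the error, because $\phi_j$ is bounded. Since $\sum\chi_a^2=1$, the Cauchy–Schwarz inequality gives
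$$\int\omega(\hat\phi_j-\phi_j)^2\le\sum_a\omega_a\|\hat g_a-\chi_a\phi_j\|^2.$$
The theorem follows from Minkowski's inequality, (5.5), (5.6) and the conditional centering of $\xi$. □

## 6a. Distributions with prescribed optimal transformations

A change in one transformation disturbs all the equations (2.2). The next lemma restores them by a correction that is small at high frequencies. Let $P^0$, with density $f^0$, be as in Theorem 3.2(b). The symbols $\varepsilon_i$, $\sigma_j$, $f_j$ and $\gamma=\sigma_j^2/f_j$ now refer to $P^0$. Since $R_j$ is a bounded nonconstant function of the other variables, $\sigma_j^2$ is bounded away from $0$ and $\infty$.

**LEMMA 6.1.** *There is a $C^2$ map $t\mapsto f^t$, from a neighborhood of $0$ in $L^\infty[0,1]$ to the densities in $L^\infty([0,1]^{d+1})$, which equals $f^0$ at $0$ and has the following properties.*

(a) *Assumptions* 1–3 *hold with fixed constants, and the largest eigenvalue is simple. For $i\neq j$, the optimal $\phi_i^t$ is an affine function of $\phi_i^0$ with bounded coefficients. Also*
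$$\phi_j^t=(1+b(t))(\phi_j^0+t)+a(t),$$
*where each of $a(t)$ and $b(t)$ has the form $\langle y,t\rangle+O(\|t\|_\infty^2)$ for some bounded $y$.*

(b) *The derivative at $0$ in the direction $e$ is*
$$f^0\,e(z_j)\,\varepsilon_j/\sigma_j^2(z_j)+\mathcal Ke,$$
*where $\mathcal K$ is compact from $L^2$ to $L^2$.*

**PROOF.** Start from the density $\bar f^t=f^0\{1+t(z_j)\varepsilon_j/\sigma_j^2(z_j)\}$. Put $u_j=\phi_j^0+t$, and $u_i=\phi_i^0$ for $i\ne j$. Under $\bar f^t$, let $\phi_0^t$ be $u_0$ standardized. Let $\phi_+^t=\sum\phi_i^t$ be its linear regression on the centered $u_i$, $i\ge1$, omitting those with $\phi_i^0=0$. Put $\lambda_t=\operatorname{Var}\phi_+^t$.

At $t=0$ we recover $\phi^0$ and $\lambda$, and the regression is nonsingular by Assumption 2. All the coefficients are smooth functions of finitely many moments. Each moment is a polynomial in $t$ whose linear part has the form $\langle y,t\rangle$ with $y$ bounded.

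Define $\varepsilon_i^t$ by (2.1) from $\phi^t$ and $\lambda_t$. Put
$$D_i(z_i)=\int\varepsilon_i^t\bar f^t\,dz_{-i},$$
where the integral is over all coordinates except $z_i$. The normal equations and the definition of $\lambda_t$ give
$$\int D_i=\int D_i\phi_i^t=0,\qquad i=0,\dots,d.\tag{6.1}$$
Choose $m\ge1$ with $\phi_m^0\ne0$. For $i=0,m$, let $h_i$ be the multiple of $\phi_i^t-\int\phi_i^t$ for which $\int h_i\phi_i^t=1$. Set
$$f^t=\bar f^t-h_0(z_0)\sum_{i\ge1}D_i(z_i)-\lambda_tD_0(z_0)h_m(z_m).$$
This is smooth in $t$, positive for small $t$, and has the same univariate marginals as $\bar f^t$.

Suppose that $\int A=\int A'=0$, that $i\ne l$ and that $y=\sum y_k(z_k)$ is additive. Integrating $yA(z_i)A'(z_l)$ over all coordinates except $z_i$ gives $A(z_i)\int A'y_l$. Integrating over all coordinates except a third one gives zero. Together with (6.1), this shows that
$$\int\varepsilon_i^tf^t\,dz_{-i}=D_i-D_i=0\qquad\text{for every }i.$$
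So (2.2) holds under $f^t$, and $\lambda_t$ is an eigenvalue.

Passing from $f^0$ to $f^t$ multiplies every variance by $1+O(\|t\|_\infty)$. Apply the min–max principle to $\inf_{v_+}\operatorname{Var}(v_0-v_+)/\operatorname{Var}v_0$. It shows that every eigenvalue moves by $O(\|t\|_\infty)$. Thus $\lambda_t$ is the largest eigenvalue and is simple. This proves (a).

Since $D_i=0$ at $t=0$, for (b) it suffices to show that the derivative of each $D_i$ is compact. Up to an operator of finite rank, this derivative is
$$e\mapsto\int e(z_j)\{\alpha_i+\varepsilon_i\varepsilon_j/\sigma_j^2(z_j)\}f^0\,dz_{-i},$$
with constants $\alpha_i$ and $\alpha_j=-1$. For $i\ne j$ this operator has a bounded kernel. For $i=j$ it vanishes, by the definition of $\sigma_j^2$. □

## 6b. Proofs of the lower bounds

**PROOF OF THEOREM 3.2(b).** We apply the van Trees argument, in the multivariate form of Gill and Levit (1995), to the family in Lemma 6.1. Write $k=k_n$. Take $S,A\in C_c^\infty((0,1)\times(0,\infty))$, with $A\ne0$ and
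$$2(2\pi)^{2p}\iint u^{2p}S(x,u)^2\,dx\,du<Q'<Q.\tag{6.2}$$
Let $\alpha$ index the functions $\varphi_\alpha=\sqrt2\cos2\pi lx$ and $\sqrt2\sin2\pi lx$, $l\ge1$. Put
$$e_\alpha=S(\cdot,l/k)\varphi_\alpha,\qquad a_\alpha=A(\cdot,l/k)\varphi_\alpha.$$
Only $O(k)$ indices, all with $l\asymp k$, are needed. The $m$th Fourier coefficients of $e_\alpha$ and $a_\alpha$ decay faster than any power of $1+||m|-l|$, uniformly in $\alpha$ and $n$. Schur's test gives, for each $b\ge0$,
$$\Big\|D^b\sum\theta_\alpha e_\alpha\Big\|^2+\Big\|D^b\sum\theta_\alpha a_\alpha\Big\|^2\le C_bk^{2b}\sum\theta_\alpha^2.\tag{6.3}$$

Let the $\theta_\alpha$ be independent, with a common compactly supported $C^1$ density of mean $0$, variance $1$ and finite Fisher information $I_0$. We can take $I_0$ arbitrarily close to $1$. Put $g_\theta=n^{-1/2}\sum\theta_\alpha e_\alpha$. By (6.3), we always have $\|g_\theta\|\le Ck^{-p}$ and $\|g_\theta'\|\le Ck^{1-p}$.

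The mean of $\|D^pg_\theta\|^2$ tends to the left side of (6.2). Its variance is $O(1/k)$, since it is a quadratic form of dimension $O(k)$ and norm $O(1/k)$. Hoeffding's inequality on a grid of mesh $n^{-2}$ gives $\|g_\theta\|_\infty\le\ell n^{-r}$ with probability $1-O(1/n)$. Hence
$$\Theta=\{\theta:\|g_\theta\|_\infty\le\ell n^{-r},\ \|D^pg_\theta\|^2\le Q'\}$$
has probability $1-O(1/k)$.

Let $t_\theta=\Psi_n(g_\theta)$, where $\Psi_n$ is smooth, $|\Psi_n'|\le1$, $|\Psi_n|\le2\ell n^{-r}$, and $\Psi_n(x)=x$ for $|x|\le\ell n^{-r}$. Given $\theta$, draw the sample from $f^{t_\theta}$. For $\theta\in\Theta$ these distributions meet all the requirements of the theorem, by Lemma 6.1(a). In particular, Assumption 4 holds because
$$\|g_\theta-H_mg_\theta\|\le\min(\|g_\theta\|,\|g_\theta'\|/m)\le Cm^{-s}.$$

We first reduce the problem to estimating $g_\theta$. All the functions $\phi_j^{t_\theta}-\phi_j^0$ lie in a ball about $0$ of radius $C\ell n^{-r}$ in $L^2(\omega)$. Choose the sign of $\check\phi_n$ that brings it closer to $\phi_j^0$, and let $\hat g$ be the projection of $\pm\check\phi_n-\phi_j^0$ onto that ball. The distance from $\hat g$ to $\phi_j^{t_\theta}-\phi_j^0$ is at most the distance from $\check\phi_n$ to $\{\pm\phi_j^{t_\theta}\}$. Indeed, either the latter exceeds the diameter of the ball, or the chosen sign is correct because $\phi_j^0\ne0$.

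By Lemma 6.1(a) and (6.3),
$$E\,1_\Theta\|\phi_j^{t_\theta}-\phi_j^0-g_\theta\|^2=O(n^{-1}+\ell^4n^{-4r}).$$
The complement of $\Theta$ contributes $O(\ell^2n^{-2r}/k)$ to the risk of $\hat g$. Both quantities are $o(n^{-2r})$, so it suffices to bound $E\int\omega(\hat g-g_\theta)^2$ from below.

Let $\mathcal S_\alpha$ be the derivative in $\theta_\alpha$ of the log joint density of $\theta$ and the sample. Integration by parts gives
$$E\Big\langle\hat g-g_\theta,\sum a_\alpha\mathcal S_\alpha\Big\rangle=n^{-1/2}\sum\langle e_\alpha,a_\alpha\rangle=2kn^{-1/2}\Big\{\iint SA+o(1)\Big\}.\tag{6.4}$$
We claim that
$$E\int\omega^{-1}\Big(\sum a_\alpha\mathcal S_\alpha\Big)^2=2k\Big\{\iint\omega^{-1}A^2(I_0+S^2/\gamma)+o(1)\Big\}.\tag{6.5}$$
The scores of the prior and of the separate observations are uncorrelated, and the prior gives the term with $I_0$. On $\Theta$, Lemma 6.1(b) shows that the score of one observation is
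$$n^{-1/2}(e_\alpha\varepsilon_j/\sigma_j^2+\varrho_\alpha),\qquad\sup_{\alpha,\theta}\|\varrho_\alpha\|_{L^2}\to0,$$
because $\mathcal K$ is compact and the $e_\alpha$ tend weakly to zero. Off $\Theta$ the score is $O(n^{-1/2})$. By (6.3), the remainders and the complement of $\Theta$ contribute $o(k)$. What is left is, up to a factor $1+o(1)$,
$$\iint\frac{\Phi(x,x')^2}{\omega(x)\gamma(x')}\,dx\,dx',\qquad\Phi(x,x')=\sum_{l\in\mathbb Z}A(x,|l|/k)S(x',|l|/k)e^{2\pi il(x-x')}.$$
Poisson summation gives
$$\Phi(x,x')=k\int A(x,|u|)S(x',|u|)e^{2\pi iuk(x-x')}du+O(1/k).$$
Substitute $x=x'+y/k$. By dominated convergence and Plancherel's identity, the double integral is $2k\iint A^2S^2/(\omega\gamma)+o(k)$. This proves (6.5).

Apply the Cauchy–Schwarz inequality to (6.4) and (6.5), and maximize over $A$. Since $k/n=n^{-2r}$, we get
$$\liminf n^{2r}E\int\omega(\hat g-g_\theta)^2\ge2\iint\frac{\omega\gamma S^2}{I_0\gamma+S^2}.\tag{6.6}$$
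With $\kappa$ as in (4.3), put
$$S_*(x,u)^2=\gamma(x)\big\{(\kappa\omega(x)^{1/(2p)}/u)^p-1\big\}_+.$$
For $S_*$ the left side of (6.2) equals $Q$. With $I_0=1$, the right side of (6.6) equals $2\kappa\tau p/(p+1)=\Gamma(Q,\tau)$.

Approximate $S_*$, almost everywhere and in $L^2(u^{2p}dx\,du)$, by functions $S$ satisfying (6.2) for some $Q'<Q$, and let $I_0\to1$. Fatou's lemma and a diagonal choice of $P_n$ finish the proof. □

**PROOF OF THEOREM 3.1(b).** Let $i=1$ if $j=0$, and $i=0$ otherwise. The variables other than $Z_i$ and $Z_j$ will be uniform and independent of everything else. Fix orthonormal $g_1,g_2\in C_c^\infty(0,1/2)$ with integrals zero. For a small constant $a>0$, give $(Z_i,Z_j)$ the density
$$f_i(z_i)\{1+aF_1(z_i)g_1(z_j)+aF_2(z_i)g_2(z_j)\}.\tag{6.7}$$
Here $1/2\le f_i\le3/2$, and $F_1,F_2$ are uniformly bounded and centered under $f_i$. Put $\Delta_0=a^2/4$ and $D=\Delta/a^2$.

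Take first $f_i=1$, $F_1=g_1$ and $F_2=0$. Theorem 3.2(b) at this distribution, together with (4.2), gives the bound $cn^{-2r}$.

In general, the nonzero eigenvalues of $U$ are those of $a^2\Sigma$, where $\Sigma_{lm}=EF_lF_m$. In both constructions below,
$$\Sigma_{11}\ge1,\qquad D\le\Sigma_{11}-\Sigma_{22}\le2D,\qquad|\Sigma_{12}|\le D.$$
So Assumptions 1–3 hold for large $L$. The leading eigenvector of $\Sigma$ is $(\cos\vartheta,\sin\vartheta)$, where $|\vartheta|<\pi/4$ and $\tan2\vartheta=2\Sigma_{12}/(\Sigma_{11}-\Sigma_{22})$. Thus $\vartheta$ has the sign of $\Sigma_{12}$, and $|\vartheta|\asymp|\Sigma_{12}|/D$. Up to factors bounded away from $0$ and $\infty$,
$$\phi_j=g_1\cos\vartheta+g_2\sin\vartheta,\qquad\phi_i=F_1\cos\vartheta+F_2\sin\vartheta.$$
If $\Sigma_{12}\ge x$ for one distribution and $\Sigma_{12}\le-x$ for another, their transformations $\phi_j$ are at least $cx/D$ apart, whatever signs are chosen.

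For the first construction take
$$f_i=1,\qquad F_1=g_1,\qquad F_2=\sqrt{1-2D}\,g_2\pm xg_1,\qquad x=c\min(D,n^{-1/2}).$$
Both distributions are in $\mathcal P_j(\Delta)$, and their chi-square distance is $O(x^2)$. For small $c$, the two laws of the sample are within $1/2$ in total variation. Hence the minimax risk is at least $c\min\{1,1/(n\Delta^2)\}$.

The second construction combines the correlated signs of Robins et al. (2009) with moment matching as in Lepski, Nemirovski and Spokoiny (1999). Aronow and Lopatto (2026) use moment matching under a rough design for variance estimation.

Divide $[1/2,1]$ into $m=\lceil n^{1+\eta/2}\rceil$ equal cells. On cell $l$, let $f_i$ be $1+u_l$ on the left half and $1-u_l$ on the right half, where $0\le u_l\le1/2$. Let $f_i=1$ on $[0,1/2]$. Let $\beta_l$ be a rescaled copy of a fixed smooth function, supported in the left half of cell $l$, with $|\beta_l|\le1$, $\int\beta_l=0$ and $\int\beta_l^2=c_1/m$. For signs $\xi_l,\xi_l'$ and $x=\min(m^{-s},\sqrt D)$, put
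$$F_1=g_1+x\sum_l\frac{\xi_l\beta_l}{1+u_l},\qquad F_2=\sqrt{1-2D}\,g_2+\sqrt D\sum_l\frac{\xi_l'\beta_l}{1+u_l}.$$
The conditions on $\Sigma$ hold, and
$$\Sigma_{12}=x\sqrt D\,\frac{c_1}m\sum_l\frac{\xi_l\xi_l'}{1+u_l}.$$
Since $|\vartheta|\le Cx/\sqrt D$, the oscillating part of $\phi_i$ is $O(m^{-s})$ and has derivative $O(m^{1-s})$. So all these distributions belong to $\mathcal P_j(\Delta)$ for $L\ge L_0$.

Fix an integer $J>1+2/\eta$. We define two priors, labeled $+$ and $-$, under which the cells are independent. In each cell, let $\nu$ be binomial $(J,1/2)$ and let $\xi$ be an independent fair sign. Put $u=\nu/(2J)$ and $\xi'=\pm(-1)^\nu\xi$. Since $E(-1)^\nu\nu^b=0$ for integers $0\le b<J$, the two priors give $(u,\xi,\xi')$ the same moments of total degree less than $J$.

On each cell, the density (6.7) is affine in $(u,\xi,\xi')$. The two mixture densities of the sample therefore agree unless some cell contains at least $J$ observations. That event has probability at most $m(n/m)^J\to0$. On the other hand,
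$$E\frac{(-1)^\nu}{1+u}=\int_0^\infty e^{-y}\Big(\frac{1-e^{-y/(2J)}}2\Big)^Jdy>0.$$
By the law of large numbers, $\pm\Sigma_{12}\ge c_\eta x\sqrt D$ with probability tending to one under the prior $\pm$.

No test can separate the two mixtures asymptotically. The minimax risk is therefore at least a constant, depending on $\eta$, times
$$x^2/D\ge c\,n^{-\eta/2}\min(1,n^{-2s}/\Delta).$$
Averaging the three lower bounds proves the theorem. □

## REFERENCES

ARONOW, P. M. and LOPATTO, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

BOX, G. E. P. and COX, D. R. (1964). An analysis of transformations. *J. Roy. Statist. Soc. Ser. B* **26** 211–252.

BREIMAN, L. and FRIEDMAN, J. H. (1985). Estimating optimal transformations for multiple regression and correlation. *J. Amer. Statist. Assoc.* **80** 580–619.

BURMAN, P. (1991). Rates of convergence for the estimates of the optimal transformations of variables. *Ann. Statist.* **19** 702–723.

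CHENG, C., WEI, Y. and CHEN, Y. (2021). Tackling small eigen-gaps: Fine-grained eigenvector estimation and inference under heteroscedastic noise. *IEEE Trans. Inform. Theory* **67** 7380–7419.

EFROMOVICH, S. (2013). Nonparametric regression with the scale depending on auxiliary variable. *Ann. Statist.* **41** 1542–1568.

EFROMOVICH, S. and PINSKER, M. (1996). Sharp-optimal and adaptive estimation for heteroscedastic nonparametric regression. *Statist. Sinica* **6** 925–942.

GALTCHOUK, L. and PERGAMENSHCHIKOV, S. (2010). Adaptive asymptotically efficient estimation in heteroscedastic nonparametric regression. arXiv:1002.1537.

GAO, C., GARBER, D., SREBRO, N., WANG, J. and WANG, W. (2019). Stochastic canonical correlation analysis. *J. Mach. Learn. Res.* **20**. arXiv:1702.06533.

GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: A Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

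HOROWITZ, J., KLEMELÄ, J. and MAMMEN, E. (2006). Optimal estimation in additive regression models. *Bernoulli* **12** 271–298.

KOLTCHINSKII, V., LÖFFLER, M. and NICKL, R. (2020). Efficient estimation of linear functionals of principal components. *Ann. Statist.* **48** 464–490.

KONG, W. and VALIANT, G. (2018). Estimating learnability in the sublinear data regime. *Adv. Neural Inf. Process. Syst.* **31**.

LEPSKI, O., NEMIROVSKI, A. and SPOKOINY, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* **113** 221–253.

PINSKER, M. S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Problems Inform. Transmission* **16** 120–133.

ROBINS, J., TCHETGEN TCHETGEN, E., LI, L. and VAN DER VAART, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* **3** 1305–1321.

TROPP, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

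WAHL, M. (2014). A theory of nonparametric regression in the presence of complex nuisance components. arXiv:1403.1088.
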